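# A short proof of the tight linear program for multi-item lot-sizing with joint set-up costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study lot-sizing without backlogging in which $m$ items are produced over $T$ periods in mixed batches of constant capacity. Each batch incurs a set-up cost, and the number of batches per period may be bounded. Anily, Tzur and Wolsey proved that a linear program with $O(mT^2)$ variables and constraints solves this problem when the storage costs are nonnegative and rank the items in the same order in every period. We give a short, self-contained proof based on one identity: randomly rounding the cumulative numbers of batches gives the same expected stock as randomly rounding the cumulative demands. One side of the identity is an average of integer solutions, and the other side is described by a linear program. The proof needs neither a description of extreme points nor total unimodularity. The particular formulation of Anily, Tzur and Wolsey is also recovered.

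**Keywords** Multi-item lot-sizing · Joint set-up cost · Convex hull · Extended formulation · Randomized rounding

## 1 Introduction

This paper concerns a planning problem in which known demands for several items must be met on time from batches of a fixed size. A batch may hold any mixture of items, and its cost does not depend on what it holds. One has to choose the number of batches in each period and their contents, so that the total cost of batches and storage is as small as possible.

As usual, unit production costs are absorbed into the storage costs by means of the balance equations. The resulting cost $h^i_t$ of storing item $i$ in period $t$ is assumed to satisfy two conditions:

(i) *Nonspeculative costs*: $h^i_t\ge 0$ for all $i,t$.

(ii) *Dominance*: $h^1_t\ge h^2_t\ge\dots\ge h^m_t$ for all $t$.

Anily, Tzur and Wolsey [1] showed that under (i) and (ii) the problem is solved by a linear program with $O(mT^2)$ variables and constraints. Their result has two parts. A relaxation involving only stocks and batches is exact, and the convex hull of this relaxation has a compact extended formulation. We reprove both parts in the same generality. The second part is the harder one, and here it reduces to computing one expectation in two orders (Lemma 1).

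For a single item, the convex hull is due to Pochet and Wolsey [10]. It is an intersection of convex hulls of mixing sets, which were studied by Günlük and Pochet [6] and by Miller and Wolsey [8]. For several items, the problem is NP-hard without (ii), see Levi et al. [7]. Even et al. [5] give a dynamic program under special assumptions on the storage costs.

We know of three earlier routes to the convex hull. The proof in [1] describes the extreme points, derives valid inequalities by Chvátal–Gomory rounding, and verifies total unimodularity by partitioning columns. The theory of Conforti, Di Summa, Eisenbrand and Wolsey [4] applies after a change of variables. It lists the fractional parts that occur at vertices, discretizes the continuous variables accordingly, and shows that the result is a dual network system. Finally, Yu and Küçükyavuz [12] treat mixing sets and their intersections through the theory of $L^\natural$-convex functions (Murota [9]), and obtain descriptions in the original variables.

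Several of our ingredients are borrowed. The surrogate items and the relaxation come from [1]. Rounding cumulative sums appears in Bartholdi et al. [2], and Bertsimas et al. [3] prove integrality results by rounding with a common random threshold. The left-hand side of our identity is the standard extension of an $L^\natural$-convex function [9], and our linear program is of the type constructed in [4]. Rounding the data in place of the variables is also a device for approximating integer recourse functions, see van der Vlerk [11]. Our contribution is the use of an exact identity that gives convexity, tightness and the compact formulation together. We are not aware of an earlier proof along these lines.

Section 2 contains the model and the complete proof. Section 3 shows that the formulation of [1] describes the same convex hull. Section 4 closes with a few remarks. No result from the literature is used, apart from the polynomial solvability of linear programming.

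## 2 The joint set-up problem and its convex hull

The data are as follows, for items $1\le i\le m$ and periods $1\le t\le T$.

- $d^i_t\ge0$ is the demand and $h^i_t$ is the unit storage cost.
- $q_t$ is the cost of a batch.
- $v_t\in\mathbb Z_+\cup\{\infty\}$ bounds the number of batches.
- $C>0$ is the batch capacity. We measure all quantities in batches, so that $C=1$.

With production $x^i_t$, end-of-period stock $s^i_t$ and $y_t$ batches, the problem $FAM$ is

$$\min\ \sum_{i=1}^m\sum_{t=1}^T h^i_ts^i_t+\sum_{t=1}^T q_ty_t \tag{1}$$

$$s^i_{t-1}+x^i_t=d^i_t+s^i_t\quad\text{for all } i,t \tag{2}$$

$$\sum_{i=1}^m x^i_t\le y_t\quad\text{for all } t \tag{3}$$

$$s^i_0=0\ \text{ for all } i,\qquad x,s\ge0,\qquad 0\le y\le v,\qquad y\in\mathbb Z^T. \tag{4}$$

Following [1], we merge items $1,\dots,i$ into a surrogate item with stock $S^i_t=\sum_{j\le i}s^j_t$ and demand $D^i_t=\sum_{j\le i}d^j_t$. Put $H^i_t=h^i_t-h^{i+1}_t$, where $h^{m+1}_t=0$. Summation by parts turns (1) into $HS+qy$, and conditions (i) and (ii) say that $H\ge0$.

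We work with the cumulative vectors $A^i$ and $Y$, indexed by $0,\dots,T$:

$$A^i_t=\sum_{u=1}^tD^i_u,\qquad Y_t=\sum_{u=1}^ty_u .$$

For $z=(z_0,\dots,z_T)$ and $0\le t\le T$, let

$$\sigma_t(z)=\max_{t\le l\le T}z_l-z_t .$$

Thus $\sigma_t(A^i-Y)$ is the largest amount by which demand exceeds capacity over an interval $t+1,\dots,l$, the empty interval included. This amount must be in stock at the end of period $t$. The relaxation of [1], denoted $X^{FAM^*}$ there, is

$$\mathcal X=\{(S,y):\ y\in\mathbb Z^T,\ 0\le y\le v,\ S^i_0=0,\ S^i_t\ge\sigma_t(A^i-Y)\ \text{ for all } i \text{ and } 0\le t\le T\}.$$

The first observation is immediate from the definition of $\sigma_t$.

**Observation 1** *The function $\sigma_t$ is convex and nonnegative. Moreover $\sigma_T=0$ and*

$$\sigma_{t-1}(z)=\big(\sigma_t(z)+z_t-z_{t-1}\big)^+ . \tag{5}$$

Next let $\theta$ be uniformly distributed on $[0,1)$, and write $[a]_\theta=\lfloor a+\theta\rfloor$. A vector is rounded entry by entry, with the same $\theta$ throughout. The value $[a]_\theta$ is $\lfloor a\rfloor+1$ on a final interval of length $a-\lfloor a\rfloor$, and is $\lfloor a\rfloor$ before it. This gives the second observation.

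**Observation 2** *Rounding is nondecreasing, and so commutes with maxima and minima. It commutes with adding an integer, it fixes integers, and $\mathbb E[a]_\theta=a$. If $z_0=0$, the vector $[z]_\theta$ takes at most $T+1$ values, each with positive probability.*

**Lemma 1** *For all $A,Y\in\mathbb R^{T+1}$ and $0\le t\le T$,*

$$\mathbb E\,\sigma_t\big(A-[Y]_\theta\big)=\mathbb E\,\sigma_t\big([A]_\theta-Y\big). \tag{6}$$

*Proof* Let $\alpha$ be an independent copy of $\theta$, let $l$ range over $t,\dots,T$, and put $M=\max_l([A_l]_\alpha-[Y_l]_\theta)$. Both rounded vectors are integer, so by Observation 2

$$M=\Big[\max_l\big(A_l-[Y_l]_\theta\big)\Big]_\alpha\qquad\text{and}\qquad -M=\Big[\min_l\big(Y_l-[A_l]_\alpha\big)\Big]_\theta .$$

Averaging first over $\alpha$ in the left equation, and first over $\theta$ in the right one, gives

$$\mathbb E\max_l\big(A_l-[Y_l]_\theta\big)=\mathbb EM=\mathbb E\max_l\big([A_l]_\alpha-Y_l\big).$$

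Subtracting $A_t-Y_t$ from both ends gives (6). □

Let $\varphi^i_t(y)$ denote the common value in (6) for $A=A^i$. We now prove the two parts of the result.

**Theorem 2** *If $H\ge0$, then $FAM$ and the relaxation $\min\{HS+qy:(S,y)\in\mathcal X\}$ have the same optimal value. If $(S,y)$ is optimal for the relaxation, then an optimal solution of $FAM$ is given by $y$ and*

$$\bar S^i_t=\sigma_t(A^i-Y),\qquad s^i_t=\bar S^i_t-\bar S^{i-1}_t,\qquad x^i_t=d^i_t+s^i_t-s^i_{t-1}, \tag{7}$$

*where $\bar S^0=0$. If instead some $H^i_t<0$, the relaxation is unbounded whenever it is feasible.*

*Proof* Take a solution of $FAM$ and add (2) over items $1,\dots,i$ and periods $t+1,\dots,l$. By (3) and nonnegativity, $S^i_t+Y_l-Y_t\ge A^i_l-A^i_t$. Hence $(S,y)\in\mathcal X$, with the same cost.

Conversely let $(S,y)\in\mathcal X$. Then $0\le\bar S\le S$, so (7) has zero initial stocks, and it costs at most $HS+qy$ when $H\ge0$. It satisfies (2) by construction. By (5),

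$$\sum_{j\le i}x^j_t=D^i_t+\bar S^i_t-\bar S^i_{t-1}=\min\{D^i_t+\bar S^i_t,\ y_t\}, \tag{8}$$

which gives (3). The nonnegative demands $D^i_t$ are nondecreasing in $i$. So, therefore, are the nonnegative quantities $\bar S^i_t$ and (8). Thus $s,x\ge0$, and (7) is feasible.

The last statement holds because $S^i_t$ has no upper bound in $\mathcal X$ for $t\ge1$. □

To write down the linear program, let $A^{ik}$ run over the at most $T+1$ values of $[A^i]_\theta$, and let $p^{ik}$ be their probabilities. The differences $D^{ik}_t=A^{ik}_t-A^{ik}_{t-1}$ form a demand sequence consisting of whole batches. We keep a separate stock $w^{ik}$ for each such sequence, and let $\mathcal R$ be the polyhedron

$$S^i_t\ge\sum_kp^{ik}w^{ik}_t\quad\text{for all } i,\ 0\le t\le T \tag{9}$$

$$w^{ik}_{t-1}+y_t\ge D^{ik}_t+w^{ik}_t\quad\text{for all } i,k,\ 1\le t\le T \tag{10}$$

$$S^i_0=0\ \text{ for all } i,\qquad w\ge0,\qquad 0\le y\le v. \tag{11}$$

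It has $O(mT^2)$ variables, constraints and nonzero coefficients.

**Theorem 3** $\operatorname{conv}(\mathcal X)=\mathcal P=\operatorname{proj}_{S,y}\mathcal R$, *where*

$$\mathcal P=\{(S,y):\ 0\le y\le v,\ S^i_0=0,\ S^i_t\ge\varphi^i_t(y)\ \text{ for all } i \text{ and } 0\le t\le T\}.$$

*Proof* We use the two sides of (6) in turn.

*Rounding the demands.* The right-hand side says that $\varphi^i_t(y)=\sum_kp^{ik}\sigma_t(A^{ik}-Y)$. By (5) and backward induction on $t$, the componentwise least nonnegative solution of (10) is $w^{ik}_t=\sigma_t(A^{ik}-Y)$. Hence $\mathcal P=\operatorname{proj}_{S,y}\mathcal R$, and in particular $\mathcal P$ is convex.

*Rounding the batches.* The left-hand side says that $\varphi^i_t(y)=\sigma_t(A^i-Y)$ when $y$ is integer. Hence $\mathcal X\subseteq\mathcal P$, and so $\operatorname{conv}(\mathcal X)\subseteq\mathcal P$. Conversely, given $(S,y)\in\mathcal P$, put

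$$y_t(\theta)=[Y_t]_\theta-[Y_{t-1}]_\theta,\qquad S^i_t(\theta)=\sigma_t\big(A^i-[Y]_\theta\big)+\big(S^i_t-\varphi^i_t(y)\big).$$

This random point has mean $(S,y)$ and takes finitely many values, each with positive probability. The vector $y(\theta)$ is integer and has cumulative vector $[Y]_\theta$. Rounding $Y_{t-1}\le Y_t\le Y_{t-1}+v_t$ gives $0\le y(\theta)\le v$. Also $S^i_t(\theta)\ge\sigma_t(A^i-[Y]_\theta)\ge0$. Finally $S^i_0(\theta)$ is nonnegative with mean zero, so it vanishes. Thus $(S(\theta),y(\theta))\in\mathcal X$ for every $\theta$, and $(S,y)\in\operatorname{conv}(\mathcal X)$. □

Together the two theorems give the main result.

**Corollary 4** *Under (i) and (ii), the linear program $\min\{HS+qy:(S,y,w)\in\mathcal R\}$ has the same optimal value as $FAM$. From any of its optimal solutions, the batch numbers*

$$y^*_t=\lfloor Y_t\rfloor-\lfloor Y_{t-1}\rfloor,$$

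*completed by (7), give an optimal solution of $FAM$. In particular, for rational data satisfying (i) and (ii), $FAM$ is solvable in polynomial time.*

*Proof* The optimal values agree by Theorems 2 and 3. An optimal $(S,y)$ is a convex combination, with positive weights, of the points $(S(\theta),y(\theta))\in\mathcal X$, so each of these is optimal. Take $\theta=0$ and apply Theorem 2. □

## 3 The formulation with fractional parts

The proof of the main result is complete. We now check that it also covers the particular polyhedron used in [1, Theorem 3].

Let $D^i_{tl}=A^i_l-A^i_{t-1}$ and $f^i_{tl}=D^i_{tl}-\lfloor D^i_{tl}\rfloor$ for $t\le l\le T$, and let $f^i_{t,T+1}=0$. With $C=1$, that polyhedron is the set $\mathcal Q$ of nonnegative $(S,y,\mu,\delta)$ with $y\le v$, $S^i_0=0$ and, for all $i$ and $1\le t\le T$,

$$S^i_{t-1}=\mu^i_t+\sum_uf^i_{tu}\delta^i_{tu},\qquad\sum_u\delta^i_{tu}=1 \tag{12}$$

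$$Y_l-Y_{t-1}+\mu^i_t+\sum_{u:\,f^i_{tu}\ge f^i_{tl}}\delta^i_{tu}\ \ge\ \lfloor D^i_{tl}\rfloor+1\quad\text{for } t\le l\le T. \tag{13}$$

Here $u$ ranges over $t,\dots,T+1$. The variables $\mu$ and $\delta$ turn out to be the initial value and the jumps of a step function that bounds the stock needed under rounded demands.

**Theorem 5** $\operatorname{proj}_{S,y}\mathcal Q=\operatorname{conv}(\mathcal X)$.

*Proof* Since $\varphi^i_T=0$, by Theorem 3 it suffices to fix $y,i,t$ and show that (12)–(13) have a solution $\mu,\delta\ge0$ exactly when $S^i_{t-1}\ge\varphi^i_{t-1}(y)$. We drop the indices $i,t$ from $D,f,\mu,\delta$. For $0\le\theta\le1$ let

$$g_l(\theta)=\lfloor D_l+\theta\rfloor-(Y_l-Y_{t-1})\quad(t\le l\le T),\qquad g(\theta)=\max\{\lfloor\theta\rfloor,g_t(\theta),\dots,g_T(\theta)\}.$$

Subtracting $A^i_{t-1}$ from every entry of $A^i$ does not change the left-hand side of (6). Applied to the shifted vector, Lemma 1 therefore gives $\varphi^i_{t-1}(y)=\int_0^1g$.

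To $\mu,\delta\ge0$ with $\sum_u\delta_u=1$ associate

$$G(\theta)=\mu+\sum_{u:\,f_u\ge1-\theta}\delta_u .$$

The functions obtained are exactly the nondecreasing, right-continuous step functions on $[0,1]$ that jump only at the points $1-f_u$ and satisfy $G(0)\ge0$ and $G(1)=G(0)+1$. For every constant $c\ge0$, the function $g+c$ is one of them. The first equation of (12) reads $S^i_{t-1}=\int_0^1G$.

Inequality (13) says that $G\ge g_l$ at the point $1-f_l$. This is equivalent to $G\ge g_l$ on all of $[0,1]$. Indeed, to the right of that point $g_l$ is constant and $G$ is nondecreasing, while to the left $g_l$ is lower by one and $G$ is lower by at most one. Since $G(\theta)\ge\lfloor\theta\rfloor$ always holds, the inequalities (13) together say that $G\ge g$.

Thus every solution has $S^i_{t-1}\ge\int_0^1g$, and every such value is attained by some $G=g+c$. □

Corollary 4 consequently holds for $\mathcal Q$ as well. It is also shown in [1] that no rounding of $y$ is needed at an extreme point of $\mathcal Q$. Nothing above depends on this fact, but we include it for completeness, using the standard passage to difference constraints (compare [4]).

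**Observation 3** *At every extreme point of $\mathcal Q$, the vector $y$ is integer.*

*Proof* Eliminate $S^i_0,\dots,S^i_{T-1}$ by (12), and keep $S^i_T$ fixed. For each $i,t$, order the indices $u_1,u_2,\dots$ by nonincreasing $f_u$, and replace $\mu,\delta$ by the variables $W_k=Y_{t-1}-\mu-\delta_{u_1}-\dots-\delta_{u_k}$, $k\ge0$. Every constraint now bounds a difference of two entries of $(Y,W)$ by an integer. This includes $S^i_0=0$, which sets $\mu^i_1$ and certain $\delta^i_{1u}$ to zero. By Observation 2, $[(Y,W)]_\theta$ is feasible and has mean $(Y,W)$. An extreme point therefore equals its own rounding. □

If all $H^i_t$ are positive, an optimal extreme point of $\mathcal Q$ also has $S=\bar S$. The production plan can then be read directly from it, as in [1, Corollary 4].

If some $H^i_t$ vanish, the stocks should first be recomputed by (7). For example, take $m=1$, $d=(1,\tfrac12)$, $v=(1,1)$ and $h=0$. The point with $y=(1,1)$, $\mu=0$, $\delta_{13}=\delta_{22}=1$ and $S=(0,\tfrac12,0)$ is an optimal extreme point of $\mathcal Q$, but its stocks would require $x_1=\tfrac32>y_1$.

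## 4 Further remarks

The cost conditions enter only through Theorem 2. The descriptions of $\operatorname{conv}(\mathcal X)$ hold for any costs, so they remain valid relaxations of $FAM$ when (i) or (ii) fails.

Each function $\varphi^i_t$ involves a single surrogate item. Theorem 3 therefore shows at once that $\operatorname{conv}(\mathcal X)$ is the intersection of the $m$ single-item convex hulls, as noted in [1]. In the proof above the reason is that one rounding of $Y$ serves all items and all periods simultaneously.

We have not treated the uncapacitated model with backlogging that is also discussed in [1].

## References

1. Anily, S., Tzur, M., Wolsey, L.A.: Multi-item lot-sizing with joint set-up costs. Math. Program. **119**, 79–94 (2009)
2. Bartholdi, J.J., Orlin, J.B., Ratliff, H.D.: Cyclic scheduling via integer programs with circular ones. Oper. Res. **28**, 1074–1085 (1980)
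3. Bertsimas, D., Teo, C., Vohra, R.: On dependent randomized rounding algorithms. Oper. Res. Lett. **24**, 105–114 (1999)
4. Conforti, M., Di Summa, M., Eisenbrand, F., Wolsey, L.A.: Network formulations of mixed-integer programs. Math. Oper. Res. **34**, 194–209 (2009)
5. Even, G., Levi, R., Rawitz, D., Schieber, B., Shahar, S., Sviridenko, M.: Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs. ACM Trans. Algorithms **4**, Article 34 (2008)
6. Günlük, O., Pochet, Y.: Mixing mixed-integer inequalities. Math. Program. **90**, 429–457 (2001)
7. Levi, R., Lodi, A., Sviridenko, M.: Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. Math. Oper. Res. **33**, 461–474 (2008)
8. Miller, A., Wolsey, L.A.: Tight formulations for some simple mixed integer programs and convex objective integer programs. Math. Program. B **98**, 73–88 (2003)
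9. Murota, K.: Discrete Convex Analysis. SIAM, Philadelphia (2003)
10. Pochet, Y., Wolsey, L.A.: Polyhedra for lot-sizing with Wagner–Whitin costs. Math. Program. **67**, 297–324 (1994)
11. van der Vlerk, M.H.: Convex approximations for complete integer recourse models. Math. Program. **99**, 297–310 (2004)
12. Yu, Q., Küçükyavuz, S.: Convexification of classes of mixed-integer sets with $L^\natural$-convexity. arXiv:2511.19754 (2025, revised 2026)
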